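# Fenchel–Lagrange duality for nonconvex set-valued integral problems: Exactness, stability and Hilbert subspaces

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider cone-constrained set-valued problems on $L^p$, $2\le p<\infty$, whose data are nonconvex integrals and whose objective takes values in an ordered Banach space $Y$. Such a problem is called regular if it has a finite-dimensional constraint space, a Slater point, bounded controls, Lipschitz data and an objective bounded below. We show that the two Fenchel–Lagrange duals studied by Dinh and Long have zero gap for every unperturbed regular problem if and only if $Y$ contains an infinite-dimensional Hilbertian subspace transversal to the ordering cone (Theorem 2). For separable $Y$, this happens exactly when stable strong Lagrange duality fails for some regular problem (Theorem 4). For weakly compactly generated $Y$ and a cone with a bounded base, the zero gap survives all linear perturbations of all regular problems if and only if every countable set of functionals vanishes on some copy of $\ell_2$ (Theorems 3, 5).

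**Keywords:** set-valued optimization, Fenchel–Lagrange duality, stable duality, Lyapunov's convexity theorem, narrow operators.

## 1. Introduction, Preliminaries and Notation

Let $2\le p<\infty$ and $X=L^p([0,1];\mathbb R^d)$, with Lebesgue measure $\mu$. Let $Y$ be a real Banach space ordered by a closed convex cone $K\ne Y$ with nonempty interior. Let $S$ be a closed convex cone in a finite-dimensional space $Z$. Given $F:X\rightrightarrows Y$, $G:X\rightrightarrows Z$ and $C\subset X$, we consider

$$(\mathrm{CSP})\qquad \operatorname{WInf}\bigcup\{F(x):x\in C,\ G(x)\cap(-S)\ne\emptyset\},$$

together with its perturbations, in which $F$ is replaced by $F-L$ with $L\in\mathcal L(X,Y)$.

Building on [3, 5], Dinh and Long [6] attach to (CSP) a Lagrange dual (CSD¹) and two Fenchel–Lagrange duals (CSD²), (CSD³). Their multipliers are linear operators into $Y$. The duality theorems for convex data need only operators of rank one [6, 9], and the geometry of $Y$ plays no role in them.

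We ask what these duals compute when the data are nonconvex integrals. For $Y=\mathbb R$ the answer is classical. Under a Slater condition, Lyapunov's convexity theorem removes the Lagrange gap (see [11, 12] and references therein). The Fenchel–Lagrange duals convexify the data separately and can have a gap. Other nonconvex duality theories use richer multipliers, such as norm penalties [2] or convex processes [7].

We keep the linear multipliers of [6] and show that the answer depends on the Hilbert subspaces of $Y$. Such a subspace supplies multipliers that close the Fenchel–Lagrange gap of every unperturbed regular problem. If $Y$ is separable, it also supplies perturbations that open a Lagrange gap.

Section 2 collects the tools. Section 3 proves the zero gap theorems, and Section 4 treats the loss of duality under perturbations. To our knowledge, the results of Sections 3 and 4 are new.

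### Weak Infima and the Three Dual Problems

Weak infima and suprema are understood as in [6, Definition 1]. Fix $e\in\operatorname{int}K$, let $K^+$ be the positive dual cone, and put

$$B=\{y^*\in K^+:y^*(e)=1\},\qquad \varphi(y)=\max_{y^*\in B}y^*(y)=\min\{t:y\in te-K\}.$$

The set $B$ is convex and weak\* compact, and $\varphi$ is the scalarizing functional of [8]. It is continuous and sublinear, it satisfies $\varphi(y+te)=\varphi(y)+t$, and it is negative exactly on $-\operatorname{int}K$.

For nonempty $M\subset Y$ write $\iota(M)=\inf\varphi(M)$. If $\operatorname{cl}(M+K)$ is convex and $\iota(M)$ is finite, separating this set from $\iota(M)e-\operatorname{int}K$ gives

$$\inf y^*(M)=\iota(M)\quad\text{for some }y^*\in B.\tag{1}$$

A *multiplier* is a triple $m=(L',L'',T)\in\mathcal L(X,Y)^2\times\mathcal L(Z,Y)$. Let $\Lambda^3(L,m)$ be the set of all vectors

$$u-Lx+L'(x-x_1)+L''(x-x_2)+T(z+s),\tag{2}$$

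where $x,x_1\in X$, $x_2\in C$, $u\in F(x_1)$, $z\in G(x)$ and $s\in S$. Its subsets $\Lambda^2\supset\Lambda^1\supset\Lambda^0$ are obtained by imposing successively $x_2=x$, $x_1=x$ and $z+s=0$. The set $\Lambda^0$ does not depend on $m$, and we assume it nonempty whenever duality is discussed.

The perturbed primal value is $\operatorname{WInf}\Lambda^0$. The perturbation mappings $\Phi_i$ of [6] give the duals

$$(\mathrm{CSD}^i)\qquad \operatorname{WSup}\bigcup_m\operatorname{WInf}\Lambda^i(L,m),\qquad i=1,2,3.$$

Operators $T$ that are not weakly positive contribute only $-\infty_Y$, so they need not be excluded. We say that (CSD$^i$) has *no gap at $L$* if its value equals the primal value. *Strong duality* means that, in addition, each point of this value is attained by a multiplier. It is *stable* if it holds for every $L$. Put

$$\pi_i(L,y)=\sup_m\iota\big(\Lambda^i(L,m)-y\big),\qquad\text{so that}\quad \pi_3\le\pi_2\le\pi_1\le\pi_0.$$

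**Lemma 1.** *(CSD$^i$) has no gap at $L$ if and only if $\pi_i(L,\cdot)=\pi_0(L,\cdot)$. Strong duality holds if and only if, moreover, the supremum defining $\pi_i(L,y)$ is attained for every $y$.*

*Proof.* For nonempty $M$, the function $q(y)=\iota(M-y)$ satisfies $q(y+te)=q(y)-t$ and $q(y')\le q(y)+\varphi(y-y')$. Either $q\equiv-\infty$ and $\operatorname{WInf}M=\{-\infty_Y\}$, or $q$ is finite and $\operatorname{WInf}M=\{q=0\}$. In the finite case the two properties give
$$\inf\{\varphi(y-y'):q(y')=0\}=-q(y).$$
Since $\operatorname{WSup}M=-\operatorname{WInf}(-M)$, the dual value is therefore $\{y:\pi_i(L,y)=0\}$, or $\{-\infty_Y\}$ if $\pi_i\equiv-\infty$. A finite function with $q(y+te)=q(y)-t$ is determined by its zero set, and both assertions follow. □

### Integral Problems

**Definition 1.** (CSP) is an *integral problem* if there are set-valued mappings $c,f,g$ such that $C=\{x\in X:x(t)\in c(t)\text{ a.e.}\}$,
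$$F(x)=\Big\{\int_0^1 w\,d\mu:\ w\text{ Bochner integrable},\ w(t)\in f(t,x(t))\text{ a.e.}\Big\},$$
and $G$ is defined from $g$ in the same way. No convexity is assumed, not even of $C$.

We use the Slater condition of [6]:

$$(\mathrm{CQ}_1)\qquad \exists\,\hat x\in C\cap\operatorname{dom}F:\quad G(\hat x)\cap(-\operatorname{int}S)\neq\emptyset.$$

**Definition 2.** An integral problem is *regular* if (CQ₁) holds and

a) $F$ and $G$ have a common domain $X_0\supset C$ that is bounded in $L^\infty$;

b) $F(X_0)\subset y_0+K$ for some $y_0\in Y$;

c) there is $\kappa$ such that, for $x,x'\in X_0$, each point of $F(x)$ lies within $\kappa\|x-x'\|_1$ of a point of $F(x')$, and likewise for $G$.

In examples, scalar functions are identified with elements of $X$ through the first coordinate, and $Q$ denotes the set of scalar functions with $|x|\le1$. A *sign on $A$* is a function $\sigma$ with $|\sigma|=\mathbf 1_A$.

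## 2. Hilbertian Subspaces and Images of Integral Mappings

**Definition 3.** A closed subspace $H\subset Y$ is *$K$-Hilbertian* if it is isomorphic to an infinite-dimensional Hilbert space and is transversal to $K$, in the sense that $\inf\{\varphi(h):h\in H,\ \|h\|=1\}>0$.

Recall that $K$ has a *bounded base* if there are $y_0^*\in B$ and $\gamma>0$ with $y_0^*(k)\ge\gamma\|k\|$ on $K$. Applying this to $k=\varphi(y)e-y$ gives

$$\|y\|\le(\|e\|+1/\gamma)\,\varphi(y)\qquad(y\in\ker y_0^*).\tag{3}$$

For such cones, every copy of $\ell_2$ in $Y$ therefore contains a $K$-Hilbertian subspace.

**Lemma 2.** *Let $U\in\mathcal L(L^p[0,1],Y)$, let $A$ be measurable and let $\delta>0$. If $\varphi(U\sigma)\ge\delta$ for every mean-zero sign $\sigma$ on $A$, then the range of $U$ contains a $K$-Hilbertian subspace.*

*Proof.* The set $\mathcal B=\{h:|h|\le\mathbf 1_A,\ \int h=0\}$ is closed, bounded and convex in $L^2$, and $U$ is $L^2$-continuous on it. By Stegall's principle [15], a lower semicontinuous function bounded below on such a set attains its minimum after an arbitrarily small linear perturbation. Put $c=\delta/3$ and choose $\|a\|_2\le c$ so that
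$$q(h)=\varphi(Uh)-c\|h\|_2^2+\langle a,h\rangle$$
has a minimizer $h$ on $\mathcal B$.

We have $q(h)\le q(0)=0$, whereas $q\ge c$ on the mean-zero signs on $A$. Hence $|h|\le1-\eta$ on a set $A_0\subset A$ of positive measure, for some $\eta>0$.

Put $b=2ch-a$ and $\rho(g)=\varphi(Ug)-\langle b,g\rangle$. This functional is continuous and sublinear on $L^p$. If $g$ has mean zero and $|g|\le M\mathbf 1_{A_0}$, then $q(h+\eta g/M)\ge q(h)$. By subadditivity of $\varphi$,

$$\rho(g)\ge c\eta\|g\|_2^2/M.\tag{4}$$

Let $\mathcal R$ be the closed span of a Rademacher system on $A_0$. By Khintchine's inequality, all $L^r$-norms with $1\le r<\infty$ are equivalent on $\mathcal R$. Take $g\in\mathcal R$ with $\|g\|_2=1$. Its truncation $g_M=g\mathbf 1_{\{|g|\le M\}}$ has mean zero by symmetry, and
$$\|g-g_M\|_2\le\|g-g_M\|_p\le M^{-2}\|g\|_{3p}^3\le C_1M^{-2}.$$
For large $M$, (4) gives
$$\rho(g)\ge\rho(g_M)-\rho(g_M-g)\ge c\eta(1-C_1M^{-2})^2M^{-1}-C_2M^{-2}>0,$$
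with constants independent of $g$. Thus $\varphi(Ug)$ dominates a positive multiple of $\|g\|_p$ on $\mathcal R\cap b^\perp$. The image of this subspace under $U$ is $K$-Hilbertian. □

Call $L\in\mathcal L(X,Y)$ *$K$-narrow* if, for every measurable $A$, every $v\in\mathbb R^d$ and every $\varepsilon>0$, some mean-zero sign $\sigma$ on $A$ satisfies $\varphi(L(\sigma v))<\varepsilon$. This is a one-sided form of narrowness [14]. The zero operator is $K$-narrow.

**Lemma 3.** *Consider an integral problem and a $K$-narrow operator $L$.*

*(i) The set $E=\{(u-Lx,z):x\in C,\ u\in F(x),\ z\in G(x)\}+K\times S$ has convex closure.*

*(ii) If (CQ₁) holds and $\pi_0(L,y)$ is finite, there are $y^*\in B$ and $z^*\in S^+$ with*
$$y^*(u-Lx-y)+z^*(z)\ge\pi_0(L,y)\qquad(x\in C,\ u\in F(x),\ z\in G(x)).$$

*Proof.* (i) For $j=0,1$, let $\chi_j=(x_j,w_j,\zeta_j)$ consist of $x_j\in C$ and integrable selections of $f(\cdot,x_j(\cdot))$ and $g(\cdot,x_j(\cdot))$. Approximate $(\chi_1-\chi_0)/2$ within $\varepsilon$ in $L^p\times L^1\times L^1$ by a simple function, with cells $A_1,\dots,A_J$ and first components $v_1,\dots,v_J$.

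Choose mean-zero signs $\sigma_l$ on $A_l$ with $\varphi(-L(\sigma_lv_l))<\varepsilon/J$, and put $\sigma=\sum\sigma_l$. The triple
$$(x,w,\zeta)=\tfrac12(\chi_0+\chi_1)+\tfrac12\sigma(\chi_1-\chi_0)$$
agrees at each point with $\chi_0$ or $\chi_1$. Also $k=\varepsilon e+\sum L(\sigma_lv_l)\in K$. So $(\int w-Lx+k,\int\zeta)$ belongs to $E$, and it is within $O(\varepsilon)$ of the midpoint of the two points $(\int w_j-Lx_j,\int\zeta_j)$. Hence $\operatorname{cl}E$ is convex.

(ii) The open set $O=E+\operatorname{int}K\times\operatorname{int}S$ is unchanged if $E$ is replaced by its closure, so it is convex. It does not contain $(y+\pi_0(L,y)e,0)$. Separate this point from $O$, with strict inequality on $O$, by some $(y^*,z^*)$, which necessarily lies in $K^+\times S^+$. By (CQ₁), $O$ meets $Y\times\{0\}$, so $y^*\ne0$. Normalize $y^*(e)=1$. □

Without Hilbertian subspaces, the three duals behave as in the scalar case.

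**Theorem 1.** *Assume that $Y$ has no $K$-Hilbertian subspace.*

*(i) Stable strong duality holds for (CSP)–(CSD¹) for every integral problem satisfying (CQ₁).*

*(ii) For every integral problem and every $L$, the value of (CSD³) is unchanged when $C$ and the graphs of $F$ and $G$ are replaced by their convex hulls.*

*(iii) For some regular problem, (CSD²) and (CSD³) have a gap at $L=0$.*

*Proof.* By Lemma 2, every operator is $K$-narrow.

(i) If $\pi_0(L,y)$ is finite, Lemma 3(ii) shows that $T=z^*(\cdot)e$ attains it. Otherwise there is nothing to prove.

(ii) The set $\Lambda^3+K$ is the sum of
$$\{u-L'x_1\}+K,\qquad -L''(C)+K,\qquad \{(L'+L''-L)x+T(z+s)\}+K,$$
with the variables ranging as in (2). Each summand is a continuous linear image of a set covered by Lemma 3(i), so the sum has convex closure. Hence $\iota(\Lambda^3-y)=\iota(\operatorname{co}\Lambda^3-y)$. Finally, $\operatorname{co}\Lambda^3$ is the set (2) for the convexified data.

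(iii) Take $C=X_0=Q$, $Z=\mathbb R$, $S=\mathbb R_+$, $F(x)=\{-\|x\|_1e\}$ and $G(x)=\{\|x\|_1-\frac12\}$. Then $\pi_0(0,0)=-\frac12$. In (2), take $x=x_2=0$, $s=\frac12$, and for $x_1$ a sign on $[0,1]$ with $\varphi(-L'x_1)<\varepsilon$. This gives $\pi_2(0,0)\le-1$. □

**Remark 1.** Lemma 3 is the usual Lyapunov mixing argument; compare [4, Chapter IX] and [10, 11]. For norm cones, Lemma 2 concerns the question of Plichko and Popov [14] whether $\ell_2$-strictly singular operators are narrow. The answer in [13, Theorem B] requires an unconditional basis, so we have proved the version needed here. The use of Rademacher sums and truncations for this purpose comes from [13].

## 3. Fenchel–Lagrange Duality without Convexity

A linear multiplier with values in a $K$-Hilbertian subspace acts, through $\varphi$, as a norm penalty. It could also lower the objective. This is prevented if the functionals certifying the primal bound vanish on the subspace.

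**Proposition 1.** *Consider a regular problem, $L\in\mathcal L(X,Y)$ and $y\in Y$. Let $W\subset B$ be a nonempty set such that $\varphi_W:=\sup_{y^*\in W}y^*$ is at least $\pi_0(L,y)$ on $\Lambda^0-y$. If $W$ vanishes on a $K$-Hilbertian subspace $H$, then $\pi_3(L,y)=\pi_0(L,y)$.*

*Proof.* For variables as in (2), put
$$w=u-Lx-y,\qquad \rho=\|x-x_1\|_1+\|x-x_2\|_1+\|z+s\|.$$
By Definition 2 a) and b), there is a constant $R$ with $\varphi(-w)\le R$. In particular, $\pi_0(L,y)$ is finite.

*Step 1. We show that $\operatorname{dist}(w,\Lambda^0-y)\to0$ uniformly as $\rho\to0$.* Choose $\hat z\in G(\hat x)$ and $r>0$ such that the closed ball of radius $r$ about $\hat z$ lies in $-S$. By c), some $z_2\in G(x_2)$ satisfies $\|z_2+s\|\le(\kappa+1)\rho$. Let $\hat\zeta$ and $\zeta_2$ be selections with integrals $\hat z$ and $z_2$, and suppose that $\theta=(\kappa+1)\rho/r\le1$.

By Lyapunov's theorem [4], there is a set $A$ with
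$$\mu(A)=\theta,\qquad \int_A(\hat\zeta-\zeta_2)=\theta(\hat z-z_2).$$
Let $\tilde x$ equal $\hat x$ on $A$ and $x_2$ elsewhere. Then $\tilde x\in C$, and
$$G(\tilde x)\ni\theta\hat z+(1-\theta)(z_2+s)-(1-\theta)s\in-S.$$
So $\tilde x$ is feasible. Its $L^1$-distances to $x$ and $x_1$ are $O(\rho)$. Therefore $u$ is within $O(\rho)$ of $F(\tilde x)$. Since $X_0$ is bounded in $L^\infty$, also $\|L(\tilde x-x)\|=O(\rho^{1/p})$. This proves the claim.

*Step 2. We construct the multipliers.* The space $L^2([0,1];\mathbb R^d)^2\times Z$ embeds isomorphically in $H$. As $p\ge2$, there is a multiplier $m=(L',L'',T)$ with values in $H$ such that
$$\varphi(L'g_1+L''g_2+T\zeta)\ge\|g_1\|_1+\|g_2\|_1+\|\zeta\|.$$
Each element of $\Lambda^3(L,nm)-y$ has the form $w+nh$, with $h\in H$ and $\varphi(h)\ge\rho$. Since $W$ vanishes on $H$,
$$\varphi(w+nh)\ge\max\{\varphi_W(w),\ n\rho-R\}.$$

Let $\varepsilon>0$. Since $\varphi_W$ is Lipschitz, Step 1 gives $\rho_0>0$ such that the first term is at least $\pi_0(L,y)-\varepsilon$ when $\rho\le\rho_0$. For large $n$, the second term is at least $\pi_0(L,y)$ when $\rho>\rho_0$. □

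**Theorem 2 (Zero duality gap).** *The following are equivalent:*

*(i) $Y$ has a $K$-Hilbertian subspace;*

*(ii) (CSD³) has no gap at $L=0$ for every regular problem;*

*(iii) (CSD²) has no gap at $L=0$ for every regular problem.*

*If $K$ has a bounded base, they hold exactly when $Y$ contains a copy of $\ell_2$.*

*Proof.* Let $H$ be $K$-Hilbertian and fix $y$. Lemma 3(ii), with $L=0$, gives $y^*\in B$ that is at least $\pi_0(0,y)$ on $\Lambda^0-y$. Proposition 1, applied to $W=\{y^*\}$ and $H\cap\ker y^*$, proves (ii). Next, (ii) implies (iii) because $\pi_3\le\pi_2\le\pi_0$, and (iii) implies (i) by Theorem 1(iii). The last assertion follows from (3). □

For stability we introduce a stronger condition:

$$(\mathrm H)\qquad\text{Every countable subset of }Y^*\text{ vanishes on some }K\text{-Hilbertian subspace.}$$

**Theorem 3 (Stable zero duality gap).** *If (H) holds, then for every regular problem all three duals have no gap at any $L\in\mathcal L(X,Y)$.*

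*Proof.* Fix $L$ and $y$, and take an $L^p$-dense sequence $(x_j)$ in the feasible set. Lemma 3(i), with $C=\{x_j\}$ and the zero operator, shows that $\operatorname{cl}(F(x_j)+K)$ is convex. By (1), some $y_j^*\in B$ is at least $\pi_0(L,y)$ on $F(x_j)-Lx_j-y$. By Definition 2 c), the union of these sets is dense in $\Lambda^0-y$. Proposition 1 therefore applies to $W=\{y_j^*:j\ge1\}$. □

**Remark 2.** (a) Unlike [6, Theorem 4], these results need no convexity. However, attainment cannot be added to them for any $(Y,K)$. For $y^*\in B$ put $D(y^*)=\{v\in-e+K:y^*(v)\ge0\}$. Then

$$\iota(D(y^*)+h)=\max\{y^*(h),\ \varphi(h)-1\}.\tag{5}$$

The inequality $\ge$ is immediate. If $t$ denotes the right side, then $v=te-h$ gives equality.

Now take $X_0=Q$, $C=\{0\}$, $S=\mathbb R_+$, $G(x)=\{-1\}$ and $F(x)=D(y^*)-\|x\|_1e$. Then $\pi_0(0,0)=0$. By (5), a multiplier attaining this value in (CSD²) or (CSD³) would satisfy $-y^*(L'g)\ge\|g\|_1$ for all small $g\in Q$. This is impossible for both $g$ and $-g$ when $g\ne0$.

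(b) The restriction $p\ge2$ is needed. For $p<2$, every operator $L^p\to\ell_2$ is narrow [13, Theorem A], so the gap in Theorem 1(iii) persists when $Y$ is a separable Hilbert space.

## 4. Loss of Duality under Linear Perturbations

Theorem 2 used one certifying functional, and Theorem 3 used countably many. We now construct a perturbed problem in which a prescribed countable family of functionals is active at nearly optimal points. Write $a_+=\max\{a,0\}$.

**Proposition 2.** *Assume that $Y$ has a $K$-Hilbertian subspace and that $B$ is weak\* sequentially compact. There are $\beta^*\in B$ and $\eta,\delta\in(0,1)$ with the following property. For every nonempty countable $W\subset B$ and every $\varepsilon>0$, there are an operator $L$ and a regular problem with*
$$C=X_0=Q,\qquad Z=\mathbb R,\qquad S=\mathbb R_+,\qquad G(x)=\Big\{\int x\Big\},$$
*such that $(F\times G)(C)$ is convex, $\pi_0(L,0)\ge-\varepsilon$, and*

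$$\inf_{\substack{x\in Q,\ \int x=a\\ u\in F(x)}}\varphi(u-Lx+h)\le-\frac{a_+}{\delta}+\max\{(1-\eta)\beta^*(h)+\eta y^*(h),\ \varphi(h)-1\}\tag{6}$$

*for all $y^*\in W$, $h\in Y$ and rational $a\in[-\delta,\delta]$.*

*Proof. Step 1. Choice of functionals.* There are an operator $V:L^2[0,1]\to Y$ and $N\ge1$ with
$$\|g\|_2\le\varphi(Vg)\le N\|g\|_2.$$
In particular, $|y^*(Vg)|\le N\|g\|_2$ for $y^*\in B$. Put
$$\eta=\frac1{8N},\qquad\delta=\frac1{(16N)^2},\qquad M=16N^2.$$

Let $(r_k)$ be the Rademacher functions. For each $k$, we have $\varphi\ge1$ on $\operatorname{co}\{V(r_k-r_j):j\ne k\}$. By (1), there is $\beta_k^*\in B$ with $\beta_k^*V(r_k-r_j)\ge1$ for all $j\ne k$. Passing to a subsequence, we may assume that $\beta_k^*\to\beta^*$ in the weak\* topology.

Given $W$, let $(y_k^*,a_k)$ list each element of $W\times(\mathbb Q\cap[-\delta,\delta])$ infinitely often. Put $b_k^*=(1-\eta)\beta_k^*+\eta y_k^*\in B$, and let $f_k\in L^2$ represent $b_k^*\circ V$. Then $\|f_k\|_2\le N$ and
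$$\langle f_k,r_k-r_j\rangle\ge1-\eta-2N\eta\ge\tfrac12\qquad(j\ne k).$$

*Step 2. Choice of signs.* The set $E_k=\{|f_k|>M\}$ has measure at most $N^2/M^2=\delta$. Replace $r_k$ by $-\operatorname{sign}f_k$ on $E_k$. Then reverse its values on a set of measure at most $3\delta/2$ outside $E_k$, so that the mean becomes $a_k$. The resulting sign $\sigma_k$ satisfies $\|\sigma_k-r_k\|_2\le4\sqrt\delta=1/(4N)$. Hence

$$\langle f_k,\sigma_k-\sigma_j\rangle\ge0,\qquad\langle\sigma_j,\sigma_k\rangle\le\tfrac12\qquad(j\ne k).\tag{7}$$

For $x\in Q$ put $\nu(x)=1-\|x\|_2^2\ge0$. We have $f_k(x-\sigma_k)\ge0$ on $E_k$, and $|x-\sigma_k|=1-x\sigma_k$ everywhere. Therefore

$$\langle f_k,x-\sigma_k\rangle\ge-M\|x-\sigma_k\|_1=-\tfrac M2\big(\|x-\sigma_k\|_2^2+\nu(x)\big).\tag{8}$$

*Step 3. The problem.* Put $c_k=-(a_k)_+/\delta$ and $D_k=c_ke+D(b_k^*)\subset-2e+K$. For an integer $n$ to be chosen, define
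$$D=\overline{\operatorname{co}}\bigcup_k(D_k-nV\sigma_k),\qquad F(x)=D+nM\nu(x)e\quad(x\in Q),\qquad L=-nV.$$
Since $D$ is closed and convex, $F$ has the integrand $f(t,\xi)=D+nM(1-\xi^2)e$ for $|\xi|\le1$. Also $D\subset-(2+nN)e+K$, the function $\nu$ is $L^1$-Lipschitz on $Q$, and $\hat x=-1$ is a Slater point. So the problem is regular. The set $(F\times G)(C)$ is convex by Lyapunov's theorem.

We have $F(\sigma_k)-L\sigma_k\supset D_k$. Apply (5), and let $k\to\infty$ along the indices with $(y_k^*,a_k)=(y^*,a)$. This proves (6).

*Step 4. The primal bound.* By continuity, it suffices to bound $\varphi(w)$ from below for
$$w=nV(x-\bar\sigma)+\sum_j\lambda_jv_j+nM\nu(x)e,\qquad\bar\sigma=\sum_j\lambda_j\sigma_j.$$
Here $x\in Q$, $\int x\le0$, $v_j\in D_j$, and $(\lambda_j)$ is a finitely supported probability vector. We may suppose that $\varphi(w)<0$. Since $v_j\in-2e+K$, this gives
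$$\|x-\bar\sigma\|_2+M\nu(x)<2/n.$$

Let $\lambda_k$ be the largest weight and put $\theta=1-\lambda_k$. By (7),
$$\|\bar\sigma\|_2^2\le\tfrac12+\tfrac12\sum_j\lambda_j^2\le1-\theta/2.$$
Thus $\theta/2\le\nu(x)+2\|x-\bar\sigma\|_2\le4/n$. It follows that
$$\theta\le8/n,\qquad\|x-\sigma_k\|_2\le18/n,\qquad a_k\le\int(\sigma_k-x)\le18/n.$$
Using (7) and (8), we obtain
$$\begin{aligned}\varphi(w)\ge b_k^*(w)&=n\langle f_k,x-\sigma_k\rangle+n\langle f_k,\sigma_k-\bar\sigma\rangle+\sum_j\lambda_jb_k^*(v_j)+nM\nu(x)\\&\ge-\tfrac{nM}2\|x-\sigma_k\|_2^2+c_k-2\theta\\&\ge-(162M+18/\delta+16)/n.\end{aligned}$$
This is at least $-\varepsilon$ for large $n$. □

**Theorem 4 (Alternative).** *Let $Y$ be separable. Exactly one of the following holds:*

*(A) stable strong duality holds for (CSP)–(CSD¹) for every regular problem;*

*(B) (CSD²) and (CSD³) have no gap at $L=0$ for every regular problem.*

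*In case (B), all three duals have a gap at some $L$ for a regular problem with one linear inequality constraint and with $C$ and $(F\times G)(C)$ convex.*

*Proof.* If $Y$ has no $K$-Hilbertian subspace, then (A) holds and (B) fails by Theorem 1. Otherwise (B) holds by Theorem 2, and it remains to construct the gap.

The set $B$ is weak\* compact and metrizable. Apply Proposition 2 with $W$ weak\* dense in $B$ and $\varepsilon=\eta/4$. Any $T\in\mathcal L(\mathbb R,Y)$ has the form $Tz=zw$. Put
$$\omega=\varphi(w)+\varphi(-w)\ge0,\qquad a_0=\min\{\delta,1/\omega\},$$
where $1/0=+\infty$, and take a rational $a\in(0,a_0]$.

For $h=\pm aw$ and $b^*\in B$, we have $b^*(h)\ge-\varphi(-h)\ge\varphi(h)-1$. So the maximum in (6) equals its first term. Add (6) at $(a,aw,y_1^*)$ to (6) at $(-a,-aw,y_2^*)$. The terms containing $\beta^*$ cancel, and
$$2\iota(\Lambda^1(L,m))\le-a/\delta+\eta a\,(y_1^*-y_2^*)(w).$$
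Take the infimum over $y_1^*,y_2^*\in W$ and let $a\to a_0$. The right side becomes $-a_0/\delta-\eta a_0\omega\le-\eta$. As $T$ was arbitrary,
$$\pi_1(L,0)\le-\eta/2<-\eta/4\le\pi_0(L,0).\qquad\square$$

We finish with a converse of Theorem 3 for weakly compactly generated spaces, a class that contains all separable and all reflexive spaces. We use two results of Amir and Lindenstrauss [1] about such a space $Y$. Its dual ball is weak\* sequentially compact. For each countable $W_0\subset Y^*$, there is a norm-one projection $P$ with separable range such that $y^*\circ P=y^*$ for all $y^*\in W_0$.

**Theorem 5.** *Let $Y$ be weakly compactly generated and let $K$ have a bounded base. The following are equivalent:*

*(i) every countable subset of $Y^*$ vanishes on some copy of $\ell_2$ in $Y$;*

*(ii) (CSD³) has no gap for every regular problem and every $L$;*

*(iii) (CSD²) has no gap for every regular problem and every $L$.*

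*Proof.* By (3) and Theorem 3, (i) implies (ii), which implies (iii). Assume (iii). By Theorem 2, Proposition 2 applies and provides $\beta^*$ and $\eta$.

*Step 1. Choice of $W$.* Let $W_0\subset Y^*$ be countable. We may assume that it contains the functional $y_0^*$ of (3). Let $P$ be the associated projection. Since its range is separable, there are $\psi_j\in Y^*$ with $\|\psi_j\|\le1$ and $\|Py\|=\sup_j|\psi_j(y)|$. The functionals
$$y_j^*=\frac{y_0^*+\frac\gamma2\psi_j}{1+\frac\gamma2\psi_j(e)}\qquad(j\ge1)$$
belong to $B$, and the denominators lie in $[\frac12,\frac32]$. For $W=\{\beta^*,y_0^*,y_1^*,\dots\}$ we therefore have

$$\|Py\|\le\frac5\gamma\sup_{y^*\in W}|y^*(y)|.\tag{9}$$

*Step 2. A test problem.* Take $F,G,L$ from Proposition 2 for this $W$ and some $\varepsilon<1/4$. By rescaling the two halves of $[0,1]$, write elements of $X$ as pairs $(x,g)$. On $Q\times Q$ define
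$$\tilde F(x,g)=F(x)-\|g\|_1e,\qquad\tilde G(x,g)=G(x),$$
and put $\tilde C=Q\times\{0\}$ and $\tilde L(x,g)=Lx$. This problem is regular, and $\pi_0(\tilde L,0)\ge-\varepsilon$. By (iii), some multiplier satisfies $\iota(\Lambda^2(\tilde L,m))\ge-2\varepsilon$. Put $Ug=-L'(0,g)$.

In (2), evaluate the constraint at $(x,0)$ with $\int x=0$ and $s=0$, and evaluate $\tilde F$ at $(x,g)$. Then (6), with $a=0$, gives

$$\max\{(1-\eta)\beta^*(Ug)+\eta y^*(Ug),\ \varphi(Ug)-1\}\ge\|g\|_1-2\varepsilon\qquad(g\in Q,\ y^*\in W).\tag{10}$$

*Step 3. A Hilbertian subspace in $\ker P$.* Let $|y|_e=\max\{\varphi(y),\varphi(-y)\}$, a continuous seminorm. Suppose that $g\in Q$ and $|Ug|_e\le\frac12$. For both $g$ and $-g$, the second term in (10) is below $-2\varepsilon$. Hence
$$\|g\|_1+|(1-\eta)\beta^*(Ug)+\eta y^*(Ug)|\le2\varepsilon\qquad(y^*\in W).$$
Since $\beta^*\in W$, this gives $|y^*(Ug)|\le4\varepsilon/\eta$ on $W$. By (9),

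$$\|g\|_1\le2\varepsilon,\qquad|PUg|_e\le C_3\varepsilon,\tag{11}$$

where $C_3$ does not depend on $\varepsilon$. Fix $\varepsilon$ so that also $C_3\varepsilon\le\frac14$.

Let $\sigma$ be a sign on $[0,1]$. The first inequality in (11) forces $|U\sigma|_e>\frac12$. Applying the second to $g=\sigma/(2|U\sigma|_e)$ yields $|(I-P)U\sigma|_e\ge\frac14$.

The range of $(I-P)U$ lies in $\ker P\subset\ker y_0^*$. So by (3), $\varphi((I-P)U\sigma)$ is bounded below by a positive constant. Lemma 2 provides a copy of $\ell_2$ in $\ker P$, and $W_0$ vanishes on it. □

**Corollary 1.** *Let $E$ be a Hilbert space, and order $Y=\mathbb R\times E$ by the Lorentz cone $\{(t,w):t\ge\|w\|\}$. The table shows whether the gap vanishes for every regular problem.*

| $E$ | (CSD¹), all $L$ | (CSD²), (CSD³), $L=0$ | (CSD²), (CSD³), all $L$ |
|---|---|---|---|
| finite-dimensional | yes | no | no |
| separable, infinite-dimensional | no | yes | no |
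| nonseparable | yes | yes | yes |

*Proof.* The first row is Theorem 1. Every closed infinite-dimensional subspace of $\{0\}\times E$ is $K$-Hilbertian, so the second row follows from Theorems 2 and 4. If $E$ is nonseparable, countably many functionals always vanish on such a subspace, and Theorem 3 applies. □

**Remark 3.** (a) Nonseparability alone does not give stability. Take the norm cone over $E=\ell_2\times\ell_3(\Gamma)$, with $\Gamma$ uncountable. Theorem 2 gives zero gap at $L=0$. Condition (i) of Theorem 5 fails, because $\ell_3(\Gamma)$ contains no copy of $\ell_2$. We do not know whether (H) is necessary for the conclusion of Theorem 3 for arbitrary $(Y,K)$.

(b) Theorem 5(i) of [6] asserts stable strong Lagrange duality under (CQ₁) and convexlikeness of $F\times G$. The problem in Theorem 4 satisfies both hypotheses, so that assertion needs a further assumption. The proof of [6, Theorem 1] uses convexity of a set $\Delta_{\bar L}$, which convexlikeness guarantees for $\bar L=0$ but not for general $\bar L$. The results of [6] for convex data are unaffected.
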